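# Tight Logarithmic Table Overflow for Service Function Chaining with a Fixed Number of Middleboxes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gushchin, Walid and Tang route service chains by solving a linear program and sampling its paths. Their guarantee lets a switch table of size $b$ overflow by about $\sqrt{b\log n}$ rules in a network of $n$ nodes. We ask whether mandatory middleboxes can make this rounding easier. They can, provided that they are few, that every commodity visits one, and that routes may be spliced and may reuse a link. For $M$ middleboxes, $K$ commodities and chains of length at most $L$, a deterministic polynomial-time algorithm has overflow $O(ML\log(2KM))$ in any directed network. For fixed $M$ and $L$ and middleboxes of bounded degree this is $O(\log b)$, and two interchangeable middleboxes can already force $\Omega(\log b)$. With one middlebox the overflow is at most one rule, while with none it can be $\Omega(\sqrt b)$. For fixed $M$ and $L$, we also bound each switch's overflow by a polylogarithm of its own table size, and by a constant in connected two-way networks of bounded degree.**

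## I. Introduction

A service chain requires traffic to pass through several network functions in a prescribed order. In a software defined network, a route occupies one rule in a switch each time it visits that switch, and rule tables are small. A controller must therefore choose middleboxes and routes so that the rules fit.

Gushchin, Walid and Tang [1] relax this problem to a linear program and select paths independently at random. Their bound on the overflow is the square-root deviation of independent sampling. Middleboxes enter that analysis only as a cost: they add capacity constraints and make routes revisit switches. Indeed, [1] describes the problem without middleboxes [2] as the simpler one.

However, middleboxes also force many routes through the same few nodes, where the routes can exchange pieces. The goal of this work is to find out what this is worth: *how many spare rules are needed to round a fractional routing when the number of middleboxes is fixed?*

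We assume that every commodity requires at least one function, and we allow any walk that visits its functions in order. For a fixed number of middleboxes and a fixed chain length, we prove the following.

- In any directed network, $O(\log K)$ spare rules per switch suffice, and one suffices if there is a single middlebox (Theorem 1). Two middleboxes can make $\Omega(\log K)$ spare rules necessary (Theorem 4).
- A switch with memory $b(v)$ needs only $O(\log^3(b(v)+2))$ spare rules, regardless of $n$ and $K$ (Theorem 2). If no demand exceeds a capacity and the linear program satisfies all demands, this also gives every commodity a constant fraction of its fractional throughput (Corollary 1). The guarantee in [1] loses a factor of order $\log n$.
- If the switches form a connected two-way network of bounded degree, a constant number of spare rules suffices (Theorem 3).

These bounds improve on independent sampling when tables are large and middleboxes are few. We have not optimized the constants.

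Section II defines the problem, and Section III presents the algorithm and two variants. Section IV evaluates the guarantees against worst-case networks. Section V discusses related work, and Section VI concludes.

## II. Problem Formulation

### A. Network Resources and Commodities

The network is a directed graph with $n$ nodes, of which $M$ are middleboxes and the rest are switches. Switch $v$ can store an integer number $b(v)$ of rules. Each link or middlebox $r$ has a traffic capacity $c(r)$. A *resource* is a switch, a link or a middlebox.

There are $K$ commodities $a_i=\langle s_i,t_i,d_i,z_i\rangle$. Here $s_i$ and $t_i$ are switches, $d_i>0$ is a demand, and $z_i$ is a sequence of between $1$ and $L$ functions. Several middleboxes may perform the same function.

A walk $p$ from $s_i$ to $t_i$ is *admissible*, written $p\in a_i$, if the middleboxes on it are distinct and perform exactly $z_i$, in order. They cut $p$ into at most $h=L+1$ *segments*. We write $r(p)$ for the number of times $p$ uses resource $r$. As in [1], the walk needs $v(p)$ rules in switch $v$.

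Two conventions differ from the basic setting of [1].

1. The output is not confined to a precomputed list of walks. Section IV-B shows that this freedom is essential.
2. Different segments of a walk may share a link, an extension mentioned in [1]. A switch must then be able to tell the segments apart, for instance by a tag. Our lower bounds hold with or without this convention.

### B. Fractional Routings and Roundings

A *fractional routing* is a finite list of admissible walks with weights $x(p)>0$ such that $\sum_{p\in a_i}x(p)=1$ for every $i$. Its *load* on a resource is

$$\ell(r)=\sum_p x(p)\,r(p).$$

Load counts walks and ignores demands. The routing *fits* if $\ell(v)\le b(v)$ at every switch.

A *rounding* selects one admissible walk $p_i$ for each commodity. Its *excess* at $r$ is $\sum_i r(p_i)-\ell(r)$. Its *overflow* at a switch $v$ is $\max\{0,\sum_i v(p_i)-b(v)\}$. For a fractional routing that fits, our bounds on the excess also bound the overflow.

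Suppose that no demand exceeds any link or middlebox capacity. The linear program in the first step of [1] then reads

$$
\begin{aligned}
\textbf{max }&D,\\
\forall\text{ switches }v:\quad&\textstyle\sum_p x(p)\,v(p)\le b(v),\\
\forall\text{ links and middleboxes }r:\quad&\textstyle\sum_i\sum_{p\in a_i}x(p)\,d_i\,r(p)\le c(r),\\
\forall i:\quad&\textstyle\sum_{p\in a_i}x(p)\ge D,\\
\forall p:\quad&0\le x(p)\le1.
\end{aligned}\tag{1}
$$

If $D\ge1$, normalizing each commodity's weights gives a fractional routing that fits.

## III. Rounding Algorithm

The algorithm has three steps. It merges the segments into single-sink flows, chooses middleboxes while changing these flows only slightly, and extracts new segments from the flows.

### A. Step 1: Merging Segments into Funnels

For each middlebox $m$ we form two flows, each in its own copy of the network:

- the *in-funnel* is the weighted sum of all segments ending at $m$;
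- the *out-funnel* is the weighted sum of all last segments starting at $m$, with their directions reversed.

Both have $m$ as their only sink. We cancel directed cycles and discard nodes and links without flow. This leaves at most $2M$ disjoint acyclic networks.

The *value* $\varphi(v)$ of a funnel node is its supply plus its inflow, and the value of a link is its flow. The values of the copies of a switch or link $r$ sum to at most $\ell(r)$. The load of a middlebox is the value of the sink of its in-funnel.

An *option* $o$ consists of a commodity and a middlebox sequence used by one of its walks. Let $x_o$ be the total weight of the corresponding walks. An option has at most $h$ *terminals*, all in different funnels:

- $s_i$, in the in-funnel of the first middlebox;
- each middlebox except the last, in the in-funnel of its successor;
- $t_i$, in the out-funnel of the last middlebox.

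The option supplies $x_o$ units at each of its terminals.

Consider a particle that leaves a non-sink node $v$ on link $e$ with probability $\pi(e)$, the fraction of $v$'s outflow carried by $e$. Let $A(u,v)$ be the probability that a particle started at $u$ visits $v$, so that $A(u,u)=1$. These probabilities stay fixed throughout. For nonnegative option weights $y$, put

$$\varphi_y(v)=\sum_o y_o\sum_{u\text{ terminal of }o}A(u,v).\tag{2}$$

Sending $\pi(e)\varphi_y(v)$ on every link $e$ leaving $v$ gives a nonnegative flow $F_y$ with the supplies prescribed by $y$. By induction in topological order, $F_x$ is the original funnel flow.

### B. Step 2: Choosing the Middleboxes

We want to make $y$ integral while controlling (2) at every node. There may be far more nodes than options. The next lemma shows that it suffices to control a few of them, which we call *hubs*.

For a node set $H$, let $A_H(u,v)$ be the probability that a particle started at $u$ visits $v$ without having visited $H$ strictly earlier. A particle has at most one first node in $H$, so

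$$\sum_{w\in H}A_H(u,w)\le1.\tag{3}$$

**Lemma 1.** *Let $U$ be a list of funnel nodes, with repetitions allowed, and let $\Delta>0$. One can find in polynomial time a set $H$ with $|H|\le|U|/\Delta$ such that*

$$v\in H\iff\mu(v):=\sum_{u\in U}A_H(u,v)\ge\Delta.$$

*Given reals $\sigma(u)$ for $u\in U$, define $\sigma'(w)=\sum_{u\in U}\sigma(u)A_H(u,w)$ for $w\in H$. Then every node $v$ satisfies*

$$\sum_{u\in U}\sigma(u)A(u,v)=\sum_{w\in H}\sigma'(w)A(w,v)+\mathbf 1_{v\notin H}\sum_{u\in U}\sigma(u)A_H(u,v).\tag{4}$$

*Proof:* Scan the nodes in topological order, and put $v$ into $H$ exactly when $\mu(v)\ge\Delta$. This is well defined because $\mu(v)$ depends only on earlier decisions. By (3), $\Delta|H|\le\sum_{w\in H}\mu(w)\le|U|$.

A particle that visits $v$ either meets $H$ at or before $v$, or does not. Conditioning on the first hub in the former case gives

$$A(u,v)=\sum_{w\in H}A_H(u,w)A(w,v)+\mathbf 1_{v\notin H}A_H(u,v).$$

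Multiplying by $\sigma(u)$ and summing proves (4). ■

Call $y$ a *selection* if it gives weight one to one option of each commodity and zero to the others.

**Lemma 2.** *One can find in polynomial time a selection $y$ such that every funnel node satisfies*

$$|\varphi_y(v)-\varphi(v)|\le\eta:=4h\left\lceil\log_{4/3}(2KM^2)\right\rceil .$$

*Proof:* The terminals of one commodity lie among $M+M(M-1)+M\le2M^2$ funnel nodes. By the conic form of Carathéodory's theorem, at most $2M^2$ of its options produce the same supplies. Their weights still sum to one, because each option has exactly one terminal in an out-funnel. We thus start from weights $y$ with $\varphi_y=\varphi$ and at most $2KM^2$ nonzero entries.

We proceed in rounds. Suppose that $N>0$ options have weights strictly between zero and one. They belong to at most $N/2$ commodities. Apply Lemma 1 to the list of their terminals with $\Delta=4h$, which gives at most $N/4$ hubs.

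Keep all other weights fixed, and consider new weights $y'\ge0$ on these $N$ options. Give each terminal of $o$ the number $\sigma=y'_o-y_o$, and impose

$$
\begin{aligned}
&\text{the weights of each commodity sum to one},\\
&\sigma'(w)=0\quad\text{for every hub }w.
\end{aligned}\tag{5}
$$

This polytope contains $y$ and is defined by nonnegativity and at most $3N/4$ equations. A vertex $y'$ therefore has at most $3N/4$ nonzero coordinates. We replace $y$ by such a vertex.

The left side of (4) equals $\varphi_{y'}(v)-\varphi_y(v)$. The first term on the right vanishes by (5). The second has absolute value below $4h$, since $|\sigma|\le1$ and $\mu(v)<4h$ outside $H$.

After $\lceil\log_{4/3}(2KM^2)\rceil$ rounds at most one weight is fractional, and hence none is. The coefficients of (5) come from the fixed probabilities $\pi$, so each round adds only polynomially many bits to the weights. ■

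### C. Step 3: Splicing the Walks

For a selection $y$, all supplies of $F_y$ are integers. Split each node into two nodes joined by a link. By the integrality of network flows, there is an integral flow with the same supplies in which every node and link has value at most the ceiling of its value in $F_y$.

Decompose this flow into unit paths, one from each terminal of each selected option. All paths in a funnel end at the same middlebox, and their interior nodes are switches. After the out-funnel paths are reversed, the paths of an option therefore concatenate into an admissible walk.

> **Algorithm 1: Funnel Rounding**
>
> **Input:** a fractional routing.
>
> 1. Form the funnels and compute the probabilities $\pi$.
> 2. Reduce each commodity to at most $2M^2$ options. While some weight is fractional, compute hubs and move to a vertex of (5).
> 3. Round each funnel to an integral flow, and splice its paths into walks.

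**Theorem 1.** *For any fractional routing in a directed network with $M$ middleboxes and chains of length $1$ to $L$, Algorithm 1 finds in polynomial time a rounding whose excess at every resource is less than*

$$2M(\eta+1)=O\big(ML\log(2KM)\big).$$

*If $M=1$ and the fractional routing fits, the overflow is at most one.*

*Proof:* By Lemma 2, Step 2 changes each node value by at most $\eta$. The same holds for links, since $\pi(e)\le1$. Step 3 adds less than one, and there are at most $2M$ funnels.

If $M=1$, each commodity has a single option and Step 2 changes nothing. The excess is then less than two, and the overflow is an integer. ■

Every walk enters its first middlebox from a neighboring switch. Suppose that the middleboxes have bounded degree and that the fractional routing fits into tables of size at most $b$. Then $K=O(Mb)$, so for fixed $M$ and $L$ the overflow is $O(\log b)$.

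### D. A Bound for Each Resource

An edge switch may carry far fewer than $K$ walks. A different second step gives it a correspondingly smaller excess. Put

$$\psi(t)=\ln^3(t+4h).$$

Since $4h>e^2$, this function is positive, increasing and concave on $[0,\infty)$.

We use the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [3]. Choose the least $\beta\ge 0$ such that $2^\beta$ is at least the number of options. Round the weights $x_o$ up or down to multiples of $2^{-\beta}$, preserving each commodity's total. The total absolute change is at most one.

For $k=\beta,\dots,1$, call an option *odd* if $2^ky_o$ is odd. Each commodity has an even number of odd options, which we pair arbitrarily. A *signing* gives opposite signs $\chi_o=\pm1$ to the two members of each pair. Adding $2^{-k}\chi_o$ to each odd weight keeps the weights nonnegative, preserves the totals and clears one bit. Any sequence of signings thus ends in a selection.

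**Lemma 3.** *Let $U$ list the terminals of the odd options, and let $\tau(v)=\sum_{u\in U}A(u,v)$. One can find in polynomial time a signing such that, with $\sigma_0(u)$ denoting the sign of the option of $u$,*

$$\Big|\sum_{u\in U}\sigma_0(u)A(u,v)\Big|=O\big(h\,\psi(\tau(v))\big)\quad\text{for all }v.$$

*Proof:* Put $H_0=U$. Obtain $H_{j+1}$ by applying Lemma 1 to $H_j$ with $\Delta=2$, and let $\sigma_{j+1}=\sigma_j'$. The sizes at least halve, so the process reaches the empty set. Iterating (4) gives

$$\sum_{u\in U}\sigma_0(u)A(u,v)=\sum_{j\ge0}\mathbf 1_{v\notin H_{j+1}}\sum_{u\in H_j}\sigma_j(u)A_{H_{j+1}}(u,v).\tag{6}$$

Each $\sigma_j(u)$ is a linear form with one sign variable per pair. By (3), the coefficients of one variable in all the forms of level $j$ have total absolute value at most $2h$. Divide the forms of level $j$ by $(j+1)^2$. Every column of the resulting matrix has $\ell_1$-norm at most $4h$.

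The Beck–Fiala theorem [4] states that if all columns of a real matrix have $\ell_1$-norm at most $\gamma$, then column signs making every row sum at most $2\gamma$ in absolute value can be found in polynomial time. We therefore obtain a signing with $|\sigma_j(u)|\le8h(j+1)^2$ for all $j$ and $u\in H_j$.

Let $\tau_j(v)=\sum_{u\in H_j}A(u,v)$. Taking $\sigma\equiv1$ in (4) gives $\tau_j(v)\ge2\tau_{j+1}(v)$. The coefficients on level $j$ of (6) consequently sum to at most $2^{-j}\tau(v)$. They also sum to less than two, by the choice of $H_{j+1}$. Hence the absolute value of (6) is at most

$$8h\sum_{j\ge0}(j+1)^2\min\{2,\,2^{-j}\tau(v)\}=O\big(h\,\psi(\tau(v))\big).\qquad■$$

**Theorem 2.** *In the setting of Theorem 1, one can find in polynomial time a rounding whose excess at every resource $r$ is $O\big(ML\,\psi(\ell(r))\big)$.*

*Proof:* Use Lemma 3 for every bit. Fix a funnel node $v$, and let $\Phi$ be the largest value of $\varphi_y(v)$ during the process. At bit $k$ every odd option has weight at least $2^{-k}$, so $\tau(v)\le2^k\Phi$. Since $\psi(2^k\Phi)\le(k+1)^3\psi(\Phi)$,

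$$\Phi\le\varphi(v)+1+\sum_{k\ge1}2^{-k}\,O\big(h\psi(2^k\Phi)\big)\le\varphi(v)+O\big(h\psi(\Phi)\big).$$

As $\psi(\Phi)=O(\sqrt{\Phi+4h})$, this implies $\Phi\le2\varphi(v)+O(h^2)$, and so $\psi(\Phi)=O(\psi(\varphi(v)))$. The value of $v$ therefore grows by $O(h\psi(\varphi(v)))$.

The value of a link $e$ leaving $v$ grows by $\pi(e)$ times as much. Concavity gives $\pi(e)\psi(\varphi(v))\le\psi(\pi(e)\varphi(v))$, so links obey the same bound in terms of their own values. Apply Step 3 and sum over the funnels. ■

Because this bound is local, it also controls traffic.

**Corollary 1.** *Suppose that no demand exceeds any link or middlebox capacity, and let $(x,D)$ be feasible for (1) with $D\ge1$. Put $R=2+\log_2(d_{\max}/d_{\min})$. One can find in polynomial time a routing that*

- *respects all link and middlebox capacities;*
- *sends $\Omega\big(Dd_i/(ML\psi(0))\big)$ units for every commodity $a_i$;*
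- *has overflow $O\big(RML\,\psi(b(v))\big)$ at every switch $v$.*

*Proof:* Replace $a_i$ by $\lfloor D\rfloor$ copies, each with weights $x(p)/\sum_{p'\in a_i}x(p')$. The total weight of a walk does not increase. Round the demands up to powers of two, which gives at most $R$ groups. Apply Theorem 2 to each group. The overflow bound follows.

Send the rounded demand on every selected walk. Fix a link or middlebox of capacity $c$, and let $\ell_\delta$ be its fractional load from the group with demand $\delta$. Then $\sum_\delta\delta\ell_\delta\le2c$, and every $\delta$ is a power of two below $2c$. The traffic is therefore at most

$$2c+O(ML)\sum_\delta\delta\,\psi(2c/\delta)=O\big(ML\psi(0)\big)\,c.$$

Divide all rates by this factor, and use $\lfloor D\rfloor\ge D/2$. ■

### E. Two-Way Networks

If switches can pass traffic in both directions, rounding errors can be repaired outside the funnels. At bounded degree this removes the logarithm.

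**Theorem 3.** *In the setting of Theorem 1, suppose that the switches are spanned by a tree of maximum degree $\Gamma$ whose links exist in both directions. Let $Q\le(M+1)^L$ be the number of middlebox sequences used by the fractional routing. One can find in polynomial time a rounding with excess $O(Q^2(\Gamma+L))$ at every switch.*

*Proof:* Root the tree and list the switches in depth-first preorder, so that every rooted subtree is an interval. Sort the commodities once by source and once by destination. Write $x_{iq}$ for the weight of sequence $q$ in commodity $a_i$.

We round bit by bit, choosing signings by Spencer's argument for two permutations [5]. Fix two sequences $q\ne q'$, and consider the pairs of odd options that have these sequences. Match these pairs consecutively in source order, and again in destination order. The union of two matchings is bipartite, so we can give opposite signs to the $q$-options of any two matched pairs. Over an interval of either order, the signs of these $q$-options sum to at most two in absolute value. The same holds for the $q'$-options.

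Summing over $q'$ and over the bits, the final selection satisfies

$$\Big|\sum_{i\in I}(y_{iq}-x_{iq})\Big|\le1+2(Q-1)\le2Q\tag{7}$$

for every $q$ and every interval $I$ of either order.

Now fix $q$, and let $X=\sum_ix_{iq}$ and $Y=\sum_iy_{iq}$. Form the at most $h$ funnels of the walks with sequence $q$ alone. They are acyclic and have total supply $X$, so every node value is at most $X$. Multiply these flows by $Y/X$. By (7), each node value grows by at most $2Q$.

The middle funnels now have the required supplies. The first needs the additional signed supply $y_{iq}-(Y/X)x_{iq}$ at $s_i$, for each $i$. These numbers sum to zero, and their sum over any rooted subtree has absolute value at most $4Q$. They can therefore be routed on the tree with at most $4Q$ units per link, which adds at most $4Q\Gamma$ to the outflow of any switch. Correct the last funnel in the same way, using the destination order.

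Apply Step 3, discarding any cycles in the flow decomposition. The total excess is at most $Q(2Qh+8Q\Gamma+h)$. ■

## IV. Worst-Case Evaluation

### A. Two Middleboxes

We use the permutations of Newman and Nikolov [6]. For $\rho\in\mathbb Z_3$, let $\prec_\rho$ be the lexicographic order on $\mathbb Z_3^k$ in which the digits are ranked $\rho,\rho+1,\rho+2$. The following is their one-sided bound (Lemma 2 and Corollary 2 of [6]), with a condensed version of their proof.

**Lemma 4** ([6]). *Let $\chi:\mathbb Z_3^k\to\{\pm1\}$ have sum $T$, and let $S_\rho$ be its largest prefix sum in $\prec_\rho$, the empty prefix included. Then*

$$S_0+S_1+S_2\ge k+2+\min\{T,2T\}.$$

*Proof:* The case $k=0$ is immediate. For $k\ge1$, let $T_j$ be the sum over the block with first digit $j$. Taking prefixes that end in block $j$ in all three orders, induction gives

$$S_0+S_1+S_2\ge2T_{j-1}+T_{j+1}+k+1+\min\{T_j,2T_j\}.$$

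The three block sums are odd, so two of them have the same sign. If two are positive, choose $j$ with $T_{j-1},T_j>0$. The right side is then $k+1+T+T_{j-1}\ge k+2+T$. Otherwise choose $j$ with $T_j,T_{j+1}<0$. The right side is then $k+1+2T-T_{j+1}\ge k+2+2T$. ■

**Theorem 4.** *For $k\ge1$, let $b=(3^k+1)/2$. There is a directed network of bounded degree with two middleboxes, chains of length one, $K=4b-3$ commodities and memory $b$ at every switch, in which a fractional routing fits but every rounding has overflow at least $(k-2)/8$ at some switch.*

*Proof:* Let $N=3^k$, and take two middleboxes $m_+$ and $m_-$ with the same function. Give each middlebox $m$ two lines of $N$ switches, each numbered $1,\dots,N$:

$$\text{entry line: }\ m\to1\to2\to\dots\to N\to m,$$

$$\text{exit line: }\ m\to N\to\dots\to2\to1\to m.$$

Each line carries an order of $\mathbb Z_3^k$. The entry and exit lines of $m_+$ carry $\prec_0$ and $\prec_1$, respectively. Both lines of $m_-$ carry the reverse of $\prec_2$.

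For each $i\in\mathbb Z_3^k$, create a *main* commodity with new switches $s_i$ and $t_i$. Link $s_i$ to the switch at the position of $i$ on each entry line. Link the switch at the position of $i$ on each exit line to $t_i$. This commodity has exactly two admissible walks, one through each middlebox. Switch $u$ on a line of $m$ is used by exactly those main commodities that choose $m$ and are among the first $u$ in the order of that line.

For each $m$ and each even $u<N$, add a *padding* commodity from switch $u$ of the exit line to switch $u$ of the entry line. Its only admissible walk visits switches $1,\dots,u$ of both lines. Padding uses $b-\lceil u/2\rceil$ rules at switch $u$ of each line, which leaves $\lceil u/2\rceil$. Splitting every main commodity equally therefore fits.

Consider a rounding with maximum overflow $E$. Let $\chi(i)$ be the sign of the middlebox chosen by $i$, and put $B=2E+1$. The lines of $m_+$ give $S_0,S_1\le B$. The lines of $m_-$ show that every suffix of $\prec_2$ has sum at least $-B$. Hence $T\ge-B$ and $S_2\le T+B$. By Lemma 4,

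$$3B+T\ge k+2+T+\min\{0,T\}\ge k+2+T-B.$$

Thus $4(2E+1)\ge k+2$. ■

For every fixed $M\ge2$ and $L\ge1$, Theorems 1 and 4 show that the worst-case overflow is $\Theta(\log K)$. With middleboxes of bounded degree and tables of size $b$, it is $\Theta(\log b)$. Giving a commodity several walks cannot avoid the lower bound, since this only adds rules.

### B. No Middleboxes

As a baseline, we verify that a square-root overflow does occur when chains are empty. The construction combines random signs with the familiar use of convexity to force unique paths, as in [7].

**Proposition 1.** *For every integer $b\ge9$ there is a directed network of size polynomial in $b$, with no middleboxes and memory $b$ at every switch, in which a fractional routing fits but every rounding has overflow at least $\sqrt b/4$ at some switch.*

*Proof:* Put $\Lambda=2b+1$, $P=4b^2\Lambda$, and $g_j=(j,j^2)$ for $1\le j\le2b$. A *point* is a pair $(t,y)$ with $1\le t\le\Lambda$ and $y\in\mathbb Z_P^2$. For $a\in\mathbb Z_P^2$, the *track* $(a,j)$ consists of the points $(t,a+tg_j)$. Each point lies on $2b$ tracks.

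Place two switches, labeled $+$ and $-$, at each point. For each track draw independent uniform signs $\varepsilon_1,\dots,\varepsilon_\Lambda$. Create two paths along the track, one through the switches labeled $\varepsilon_t$ and one through those labeled $-\varepsilon_t$. Join both paths to a new source and a new destination, which form a commodity. Splitting all commodities equally gives load $b$ at each of the two switches of every point.

A route for track $(a,j)$ takes steps $g_{j_1},\dots,g_{j_{\Lambda-1}}$ that sum to $(\Lambda-1)g_j$ modulo $P$. All coordinates of both sums are below $P$, so equality holds over the integers. It follows that $\sum_r(j_r-j)^2=0$, and the commodity has only its two designated paths.

Fix a choice of path for each of the $2bP^2$ commodities. The loads of the $+$ switches are independent $\mathrm{Bin}(2b,1/2)$ variables. Each is at distance less than $\sqrt b/4$ from $b$ with probability at most $(\sqrt b/2+1)/\sqrt{\pi b}<1/2$. The probability that some choice achieves this at all $\Lambda P^2$ points is at most $2^{(2b-\Lambda)P^2}<1$. For suitable signs, every choice therefore puts at least $b+\sqrt b/4$ walks on one of the two switches of some point. ■

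Now prefix all these paths with a private source switch followed by one common middlebox. Any algorithm that selects among the listed walks still has overflow at least $\sqrt b/4$, whereas Algorithm 1 has overflow at most one. No better analysis of path sampling could therefore give Theorem 1.

## V. Related Work

Randomized rounding is due to Raghavan and Thompson [8]. It was applied to forwarding tables by Cohen et al. [2], and to service chains in [1], [9] and [10]. Karp et al. [11] and Bansal and Nagarajan [12] bound the additive error in terms of path length, which is unrestricted here. These methods select among given paths. Martens and Skutella [13] studied the limits of such algorithms for unsplittable flow. A different way to save memory is to let routes share rules along trees [14], whereas we keep one rule per visit.

The observation that routes through a common node form a single-sink flow is used, for example, by Chekuri, Khanna and Shepherd [15]. It accounts for the case $M=1$ of Theorem 1. Dinitz, Garg and Goemans [16] round a single-source flow while increasing each link's traffic by at most $d_{\max}$. A recent preprint [17] obtains a two-sided error of $O(d_{\max}\log k)$ for $k$ terminals by routing half of them at a time, which resembles the rounds of Step 2.

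Those results concern one flow with prescribed terminals, where unit demands can be rounded with error below one. Here a single choice of middleboxes changes the supplies of several flows at once. Theorem 4 shows that this coupling alone costs a logarithm.

The closest methods come from discrepancy theory. Bohus [18] proved that a fixed number of permutations has logarithmic discrepancy, and [6] showed this to be tight. Permutations correspond to funnels that are lines. Grouping followed by halving through a basic solution goes back to Karmarkar and Karp [19]. Lemma 1 supplies the grouping for arbitrary flows, whose paths may split and merge repeatedly.

## VI. Conclusion

A small number of mandatory middleboxes makes a fractional routing much cheaper to round, provided that routes may be spliced and may reuse links. For tables of size $b$, the worst-case overflow is $\Omega(\sqrt b)$ without middleboxes and at most one with a single middlebox. For any fixed larger number of middleboxes of bounded degree, and a fixed chain length, it is $\Theta(\log b)$.

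We have not determined the best dependence on $M$. We also do not know whether the cube in Theorem 2 can be removed, or whether Theorem 3 needs its dependence on the degree.
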